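\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\oG}{\overline{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf \Large Monotonicity and the Moment Equations of\\ Gated Infinite Server Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The moments of the stationary stage length of a gated $M/GI/\infty$ queue satisfy an
infinite linear system derived by Pinotsi and Zazanis. We give a short, elementary proof
of their main theorem: the system has exactly one summable solution, and the powers of
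its matrix decay geometrically. We assume only that $\bE e^{\lambda\sigma}<\infty$, where
$\lambda$ is the arrival rate and $\sigma$ a service time. The proof rests on the fact
that a longer stage is followed by a stochastically longer one. It applies to the system
with its alternating signs, which were omitted from the original statement and proof,
and it gives the same constants. Sufficiently large finite sections are uniquely solvable
and their solutions converge, but a small section can be singular. For the synchronized
gated $GI/M/\infty$ system in light traffic we deduce the corresponding results, for
sections of every size, from Abel's inequality.
\end{abstract}

\section{Introduction: Gated service and its moment equations}

In a gated infinite server queue customers are served in batches. All members of a batch
start service together, and the service stage lasts until the slowest has finished. Those
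who arrive in the meantime wait behind a gate and make up the next batch. If there are
none, the next customer to arrive is served alone. We take the arrivals to be Poisson
with rate $\lambda$ and the service times $\sigma_1,\sigma_2,\ldots$ to be positive and
i.i.d. The successive stage lengths $\{Y_n\}$ then form a Markov chain on $[0,\infty)$.

The model is due to Browne et al.\ \cite{Browne1}, who in \cite{Browne2} treat uniform
service times through a linear system in $l^2$ whose operator has norm less than one.
Stability was settled in \cite{Aldous} and \cite{PZ04}. Pinotsi and Zazanis \cite{PZ}
allow any service time density with $\bE e^{R\sigma_1}<\infty$ for some $R>\lambda$. They
derive a system $x=c+\Gamma x$ for the vector $\nu$ of normalized moments of the
stationary stage length. Their main result \cite[Theorem 5]{PZ} states that $\nu$ is its
only solution in $\ell_1$, that $I-\Gamma$ is invertible, and that
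$\|\Gamma^n\|\le\|\nu\|\theta^{n-1}$ for some $\theta<1$. The difficulty is that
$\|\Gamma\|$ can be large. They obtain the stationary distribution and its exponential
moment from $\psi$-irreducibility, small sets and a Foster--Lyapunov criterion, and then
bound $\Gamma^n$ by using the positivity of its entries. We know of no other proof.

The statement needs one correction. The $j$th column of the moment equations carries a
factor $(-1)^j$. This factor appears in equations (11), (26) and (29) of \cite{PZ} but is
missing from the definition (16) of $\Gamma$. Without it the theorem is false, and with
it the entries of $\Gamma$ are not all positive. Throughout this paper $\Gamma$ is the
signed matrix.

In Section \ref{sec:MG} we prove every conclusion of that theorem for this matrix, with
the same $\theta$, assuming only that $\bE e^{\lambda\sigma_1}<\infty$
(Theorem \ref{th:main}). Up to sign, a column of $\Gamma$ is the difference between the
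moment vectors of two ordered random variables. Multiplying by $\Gamma$ amounts to running
the queue for one stage from each of them, which preserves their order. This gives
$\sum_{n\ge1}\|\Gamma^n\|\le\|\nu\|$ in a few lines. The same monotonicity produces the
stationary distribution, so no recurrence theory for general state spaces is needed.
Convergence of the finite sections follows, with an error bound that can be computed in
advance (Theorem \ref{th:sections}). Here the section must be large enough: the assertion
in \cite[Theorem 6]{PZ} that every section is solvable is false
(Section \ref{sec:uniform}).

Section \ref{sec:GM} gives a short proof of \cite[Theorems 10, 12 and 13]{PZ}, which
concern the synchronized gated $GI/M/\infty$ system in light traffic. The summation by
parts used there is already implicit in the factorization of \cite[Lemma 11]{PZ}. We turn
it into a norm in which the operator and all its sections are contractions.

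The tools are classical. Building a stationary distribution by monotone iteration from
zero is the method of Loynes \cite{Loynes}; see also Daley \cite{Daley}. Monotonicity is
well known for maximal branching processes \cite{HM,Lebedev}, whose relation to gated
queues is explained in \cite{Lebedev}. Uniqueness of the stationary distribution is proved
by Doeblin's argument. The step from summable to geometrically decaying powers is a
discrete form of a principle associated with Datko \cite{Datko}, and the perturbation
argument for sections is standard for projection methods \cite{Kress}. What we add is the
use of monotonicity to bound the powers of $\Gamma$. No result of \cite{PZ} is assumed.

\section{The gated $M/GI/\infty$ system as a monotone recursion} \label{sec:MG}

Let $G$ be the service time distribution, $\oG:=1-G$, and let $\Pi$ be a Poisson counting
process of rate $\lambda$, independent of the service times. A stage of length $x$ is
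followed by one whose length is distributed as
\[
\Phi(x):=\max\{\sigma_k:\ 1\le k\le \max(1,\Pi(x))\}.
\]
Let $\Phi_1,\Phi_2,\ldots$ be independent copies of the random function $\Phi$, also
independent of $\sigma_1,\sigma_2,\ldots$. Given an initial value $X\ge0$ independent of
these copies, we realize the chain as $Y_0^X:=X$, $Y_n^X:=\Phi_n(Y_{n-1}^X)$. Since $\Phi$
is nondecreasing,
\begin{equation} \label{mono}
X\le X' \quad\Longrightarrow\quad Y_n^X\le Y_n^{X'} \quad\mbox{for all } n\ge0.
\end{equation}
We have $\Phi(x)>y$ when one of the $\Pi(x)$ arrivals needs more than $y$ units of service,
or when $\Pi(x)=0$ and $\sigma_1>y$. Hence
\begin{align}
\bP(\Phi(x)>y) &= 1-e^{-\lambda x\oG(y)}+e^{-\lambda x}\,\oG(y) \label{tail}\\
&= \oG(y)+\sum_{j=2}^\infty(-1)^j\frac{(\lambda x)^j}{j!}\big(\oG(y)-\oG(y)^j\big).
\label{series}
\end{align}

\subsection{The stationary stage length}

\begin{assumption} \label{ass}
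The service times satisfy $\bE e^{\lambda\sigma_1}<\infty$.
\end{assumption}

This is implied by the hypotheses of \cite{PZ} and does not require a density.

\begin{proposition} \label{prop:stat}
Under Assumption \ref{ass} the chain has a unique stationary distribution. If $Y$ has this
distribution, then $\bE e^{RY}\le4(\bE e^{R\sigma_1})^2$ for every $R\ge\lambda$.
\end{proposition}

\begin{proof}
Take any $R\ge\lambda$ for which $a:=\bE e^{R\sigma_1}$ is finite. Bounding a maximum by a
sum,
\[
\bE e^{R\Phi(x)}\le a(1+\lambda x)\le 2a\,e^{Rx/2}.
\]
By Jensen's inequality, $w_n:=\bE e^{RY_n^0}$ satisfies $w_{n+1}\le2a\sqrt{w_n}$. As
$w_0=1$, induction gives $w_n\le4a^2$. Next, $Y_{n+1}^0$ is distributed as
$Y_n^{\sigma_1}$, which is at least $Y_n^0$ by (\ref{mono}). So $\{Y_n^0\}$ is
stochastically increasing and tight. It therefore converges in distribution to some $Y$,
and $\bE e^{RY}\le4a^2$ by Fatou's lemma. The limit is stationary because (\ref{tail}) is
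bounded and continuous in $x$.

For uniqueness, note that the law $Q(x,\cdot)$ of $\Phi(x)$ dominates the measure
$e^{-\lambda x}G$. Suppose that $\pi\ne\pi'$ are stationary. The positive and negative
parts $\alpha_\pm$ of $\pi-\pi'$ have the same mass $s>0$, so
$\alpha_\pm Q\ge\varepsilon G$ for some $\varepsilon>0$. Then
$\pi-\pi'=(\alpha_+Q-\varepsilon G)-(\alpha_-Q-\varepsilon G)$ has total variation at most
$2s-2\varepsilon$. This is impossible, since its total variation is $2s$.
\end{proof}

\subsection{The infinite system and its solution}

Let $\ell_1$ be the space of summable sequences indexed by $i=2,3,\ldots$, with norm
$\|x\|=\sum_i|x_i|$ and the componentwise order. The norm of a matrix acting on $\ell_1$ is
the supremum of the norms of its columns. For a random variable $X\ge0$ define the moment
vector $v(X)$ by
\begin{equation} \label{vdef}
v_i(X):=\frac{\lambda^i}{i!}\,\bE X^i
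=\int_0^\infty\frac{\lambda^iy^{i-1}}{(i-1)!}\,\bP(X>y)\,dy,\qquad i\ge2.
\end{equation}
Let $Z_j:=\min(\sigma_1,\ldots,\sigma_j)$, so that $\bP(Z_j>y)=\oG(y)^j$, and set
\begin{equation} \label{defs}
\nu:=v(Y),\qquad c:=v(\sigma_1),\qquad
\Gamma_{ij}:=(-1)^j\big(c_i-v_i(Z_j)\big),\quad i,j\ge2.
\end{equation}
Apart from the factor $(-1)^j$ these are the quantities of \cite{PZ}. Since
$1+\|v(X)\|\le\bE e^{\lambda X}$, Assumption \ref{ass} and Proposition \ref{prop:stat} give
$c,\nu\in\ell_1$. Since $|\Gamma_{ij}|\le c_i$, the operator $\Gamma$ is bounded on
$\ell_1$.

\begin{proposition} \label{prop:moments}
Under Assumption \ref{ass}, if $v(X)\in\ell_1$ then
\begin{equation} \label{nstep}
v(Y_n^X)=\sum_{k=0}^{n-1}\Gamma^kc+\Gamma^nv(X),\qquad n\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Average (\ref{series}) over the distribution of $X$ and insert the result in (\ref{vdef}).
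Term by term this gives $v_i(Y_1^X)=c_i+\sum_j\Gamma_{ij}v_j(X)$. Fubini's theorem applies
because the same computation with absolute values gives at most $c_i(1+\|v(X)\|)$. Thus
$v(Y_1^X)=c+\Gamma v(X)\in\ell_1$, and (\ref{nstep}) follows by iteration.
\end{proof}

\begin{theorem} \label{th:main}
Let Assumption \ref{ass} hold and put $\theta:=\|\nu\|/(1+\|\nu\|)\in(0,1)$. Then
\begin{equation} \label{decay}
\|\Gamma^n\|\;\le\;\sum_{k=n}^\infty\|\Gamma^k\|\;\le\;\|\nu\|\,\theta^{n-1},
\qquad n=1,2,\ldots.
\end{equation}
The operator $I-\Gamma$ is invertible on $\ell_1$, with
$\|(I-\Gamma)^{-1}\|\le1+\|\nu\|$, and $\nu=(I-\Gamma)^{-1}c$ is the unique solution of
$x=c+\Gamma x$ in $\ell_1$.
\end{theorem}

\begin{proof}
Start the chain from the three initial values $0\le Z_j\le\sigma_1$. By (\ref{mono}) the
moment vectors at time $n$ are in the same order. Cancelling their common term in
(\ref{nstep}) leaves
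\[
0\;\le\;\Gamma^nv(Z_j)\;\le\;\Gamma^nc,\qquad n\ge0.
\]
By (\ref{defs}) the $j$th column of $\Gamma^{n+1}$ is
$(-1)^j\big(\Gamma^nc-\Gamma^nv(Z_j)\big)$. Therefore $\|\Gamma^{n+1}\|\le\|\Gamma^nc\|$.

Now compare the initial values $0\le Y$. By (\ref{mono}), (\ref{nstep}) and stationarity,
$\sum_{k<n}\Gamma^kc=v(Y_n^0)\le v(Y_n^Y)=\nu$. The vectors $\Gamma^kc$ are nonnegative, so
their norms add, and
\[
\sum_{k=1}^\infty\|\Gamma^k\|\;\le\;\sum_{k=0}^\infty\|\Gamma^kc\|\;\le\;\|\nu\|.
\]
Hence the Neumann series $\sum_{k\ge0}\Gamma^k$ converges to an inverse of $I-\Gamma$ of
norm at most $1+\|\nu\|$. Taking $X=Y$ and $n=1$ in (\ref{nstep}) gives $\nu=c+\Gamma\nu$,
so $\nu$ is the unique solution.

Finally let $t_n:=\sum_{k\ge n}\|\Gamma^k\|$. Submultiplicativity of the norm gives
$t_n\le\|\Gamma^n\|(1+\|\nu\|)$, whence $t_{n+1}=t_n-\|\Gamma^n\|\le\theta t_n$. Together
with $t_1\le\|\nu\|$ this is (\ref{decay}).
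\end{proof}

\begin{remark}
If $G$ has a density $g$, we recover the series of \cite{PZ} for the stationary density,
\[
f(y)=g(y)+\sum_{j=2}^\infty(-1)^j\nu_j\big(1-j\oG(y)^{j-1}\big)g(y).
\]
Indeed, the $j$th term has $L^1$ norm at most $2\nu_j$, so the series converges in $L^1$.
Its integral over $(y,\infty)$ is the average of (\ref{series}) over the stationary
distribution, which is $\bP(Y>y)$.
\end{remark}

\subsection{Approximation by finite sections}

Let $P_N$ keep the first $N$ coordinates of a sequence and set the others to zero. The
$N$th section of the system is $x=P_Nc+P_N\Gamma P_Nx$. It has the same solutions as
\begin{equation} \label{section}
(I-P_N\Gamma)x=P_Nc,
\end{equation}
because both equations force $x=P_Nx$. Put $\varepsilon_N:=\|(I-P_N)c\|$, which tends to
zero.

\begin{theorem} \label{th:sections}
Let Assumption \ref{ass} hold and let $\kappa\ge1+\|\nu\|$. Whenever
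$\kappa\varepsilon_N<1$, and so for all large $N$, the $N$th section has a unique solution
$\nu^N$, and
\begin{equation} \label{error}
\|\nu-\nu^N\|\;\le\;\frac{\kappa}{1-\kappa\varepsilon_N}\,\|(I-P_N)\nu\|
\;\le\;\frac{\kappa^2\varepsilon_N}{1-\kappa\varepsilon_N}.
\end{equation}
In particular $\nu^N\to\nu$ in $\ell_1$.
\end{theorem}

\begin{proof}
Write $I-P_N\Gamma=(I-\Gamma)(I+D)$ with $D:=(I-\Gamma)^{-1}(I-P_N)\Gamma$. By Theorem
\ref{th:main} and $|\Gamma_{ij}|\le c_i$ we have $\|D\|\le\kappa\varepsilon_N<1$. So
$I-P_N\Gamma$ has an inverse of norm at most $\kappa/(1-\kappa\varepsilon_N)$. From
$\nu=c+\Gamma\nu$ and (\ref{section}) we get $(I-P_N\Gamma)(\nu-\nu^N)=(I-P_N)\nu$, which
gives the first inequality. The second holds because $0\le\nu=c+\Gamma\nu\le\kappa c$.
\end{proof}

\begin{remark}
With $\kappa=1+\|\nu\|$ and $N$ large, the first constant in (\ref{error}) is smaller than
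the constant $(1+\|\nu\|)(1+\|\nu\|+\|\nu\|^2)$ of \cite[Theorem 6]{PZ}. By Proposition
\ref{prop:stat} we may also take $\kappa=4(\bE e^{\lambda\sigma_1})^2$. The condition on
$N$ and the last bound in (\ref{error}) then involve only $\lambda$ and $G$.
\end{remark}

\subsection{The role of the signs and an example with uniform service times}
\label{sec:uniform}

We have departed from \cite[Theorems 5 and 6]{PZ} by keeping the signs and by requiring $N$
to be large. Neither statement holds without a change.

Let $|\Gamma|$ be the matrix with entries $|\Gamma_{ij}|$, which is the one printed in
\cite[(16)]{PZ}. If $\nu$ satisfied $\nu=c+|\Gamma|\nu$, subtracting $\nu=c+\Gamma\nu$
would give $\sum_{j\ \mathrm{odd}}|\Gamma_{ij}|\nu_j=0$. When $G$ has a density every term
of this sum is positive. So $\nu$ does not solve the unsigned system.

Next let the service times be uniform on $[0,1]$, so that the hypotheses of \cite{PZ} hold
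for every $\lambda$. Here $\bE\sigma_1^2=1/3$ and $\bE Z_2^2=1/6$, whence $c_2=\lambda^2/6$
and $\Gamma_{22}=\lambda^2/12$. For $\lambda=\sqrt{12}$ the section with $N=1$ reads
$x_2=2+x_2$, with or without the signs, and has no solution. In the same example
$\big\||\Gamma|^n\big\|\ge\Gamma_{22}^n=1$ for every $n$, so the decay in (\ref{decay})
depends on cancellation.

\section{The synchronized gated $GI/M/\infty$ system in light traffic} \label{sec:GM}

Now let customers arrive at the epochs $0=S_0<S_1<\cdots$ of a renewal process, and let the
service times be exponential with rate $\mu$. When a batch has been served, the gate stays
shut until one more customer arrives, and this customer joins the next batch. Put
$b_k:=\bE e^{-k\mu S_1}$. The batch sizes $\{K_n\}$ form a Markov chain on
$\{1,2,\ldots\}$, and for $j\ge0$ inclusion--exclusion gives
\begin{equation} \label{Ktail}
\bP(K_{n+1}>j\mid K_n=i)=\bP\Big(\max_{l\le i}\sigma_l>S_j\Big)
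=\sum_{k=1}^i(-1)^{k-1}\binom ik b_k^j.
\end{equation}
All transition probabilities are positive, since the maximum has a positive density on
$(0,\infty)$.

As in \cite{PZ} we impose the light traffic condition $b_1<1/2$. The numbers
$q_k:=b_k/(1-b_k)$ then decrease from $r:=q_1<1$. Let $l_1$ be the space of summable
sequences indexed by $1,2,\ldots$, let $e_1:=(1,0,0,\ldots)$, and consider the system
$x=e_1+Ax$, where
\[
A_{1k}:=(-1)^{k-1}q_k,\qquad A_{mk}:=(-1)^{k-1}(q_k^{m-1}+q_k^m),\quad m\ge2.
\]
The $k$th column of $A$ has norm $2q_k/(1-q_k)$, so $A$ is bounded on $l_1$. As in
(\ref{section}), the $N$th section is equivalent to $(I-P_NA)x=e_1$. We write $P_\infty:=I$
and $M:=(1+r^2)/(1-r)^2$.

\begin{lemma} \label{le:abel}
Let $b_1<1/2$ and $1\le N\le\infty$. For $z\in l_1$ and $m,n\ge1$,
\begin{equation} \label{Abound}
\big|\big((P_NA)^nz\big)_m\big|\le A_{m1}\,r^{n-1}\|z\|.
\end{equation}
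Consequently $\sum_{n\ge0}\|(P_NA)^n\|\le M$, and $I-P_NA$ has an inverse of norm at most
$M$.
\end{lemma}

\begin{proof}
Let $s_m(z):=\sum_{k\le m}(-1)^{k-1}z_k$ and $|z|_*:=\sup_m|s_m(z)|$. Then
$|P_Nz|_*\le|z|_*\le\|z\|$. Summation by parts gives Abel's inequality,
\[
\Big|\sum_{k=1}^\infty(-1)^{k-1}p_kz_k\Big|\le p_1|z|_*
\qquad\mbox{whenever } p_1\ge p_2\ge\cdots\ge0.
\]
With $p_k=|A_{mk}|$ it shows that $|(Az)_m|\le A_{m1}|z|_*$. The alternating sum down each
column of $A$ telescopes, so that
\[
s_m(Az)=(-1)^{m-1}\sum_{k=1}^\infty(-1)^{k-1}q_k^mz_k.
\]
With $p_k=q_k^m$ we obtain $|Az|_*\le r|z|_*$. Using this bound $n-1$ times and the previous
one once proves (\ref{Abound}). Summing over $m$ gives $\|(P_NA)^n\|\le2r^n/(1-r)$, and
$1+\sum_{n\ge1}2r^n/(1-r)=M$.
\end{proof}

\begin{theorem} \label{th:GM}
Let $b_1<1/2$. The chain $\{K_n\}$ has a unique stationary distribution $\pi$. Its binomial
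moments $x_m:=\sum_j\binom jm\pi_j$, $m\ge1$, are positive and form the unique solution of
$x=e_1+Ax$ in $l_1$. For every $N\ge1$ the $N$th section is nonsingular, and its solution
$x^N$ satisfies
\begin{equation} \label{GMerror}
\|x-x^N\|\le\Big(1+M\,\frac{2q_{N+1}}{1-q_{N+1}}\Big)\frac{(1+r)r^N}{(1-r)^2}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{le:abel} the system and all its sections are uniquely solvable. Let
$x=\sum_{n\ge0}A^ne_1$ be the solution and $t:=(I-P_N)x$ its tail. By (\ref{Abound}),
\[
\|t\|\le\frac1{1-r}\sum_{m>N}A_{m1}=\frac{(1+r)r^N}{(1-r)^2}.
\]
Since $(I-P_NA)(x-x^N)=t$, we have $x-x^N=t+(I-P_NA)^{-1}P_NAt$. Only the columns $k>N$
contribute to $At$, so $\|At\|\le2q_{N+1}\|t\|/(1-q_{N+1})$. This proves (\ref{GMerror}).

It remains to identify $x$. Put $u(K):=\big(\bE\binom Km\big)_{m\ge1}$, a vector of norm
$\bE2^K-1$. Multiply (\ref{Ktail}) by $\binom j{m-1}$ and sum over $j\ge0$, using
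\[
\sum_{j<K}\binom j{m-1}=\binom Km,\qquad
\sum_{j\ge0}\binom j{m-1}b_k^j=q_k^{m-1}+q_k^m,
\]
and, for $m=1$, the identity $\sum_{k=1}^i(-1)^{k-1}\binom ik=1$. The result is
\[
\bE\Big[\binom{K_{n+1}}m\,\Big|\,K_n\Big]=\ind(m=1)+\sum_{k\ge1}A_{mk}\binom{K_n}k.
\]
Hence $u(K_{n+1})=e_1+Au(K_n)$ whenever $u(K_n)\in l_1$. Starting from $K_0=1$ we get
$u(K_n)=\sum_{k\le n}A^ke_1$, so $\bE2^{K_n}\le1+M$ for all $n$.

An irreducible aperiodic chain on a countable set either satisfies $\bP(K_n=j)\to0$ for all
$j$, or has a unique stationary distribution $\pi$, with $\bP(K_n=j)\to\pi_j>0$ for all $j$
\cite[Chapter I]{Asmussen}. The moment bound excludes the first case, and Fatou's lemma
gives $\sum_j2^j\pi_j\le1+M$. The binomial moments of $\pi$ are therefore positive and
summable. By stationarity they solve the system, so they coincide with $x$.
\end{proof}

Since $q_{N+1}\le q_N$, (\ref{GMerror}) implies the estimate of \cite[Theorem 13]{PZ},
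which has $q_N$ in place of $q_{N+1}$.

\begin{thebibliography}{12}

\bibitem{Aldous} D.\ Aldous, M.\ Miyazawa and T.\ Rolski (2001). On the stability of a
batch clearing system with Poisson arrivals and subadditive service times.
{\em Journal of Applied Probability} {\bf 38}, 621--634.

\bibitem{Asmussen} S.\ Asmussen (2003). {\em Applied Probability and Queues}, 2nd ed.
Springer.

\bibitem{Browne1} S.\ Browne, E.\ G.\ Coffman Jr., E.\ N.\ Gilbert and P.\ E.\ Wright
(1992). Gated, exhaustive, parallel service. {\em Probability in the Engineering and
Informational Sciences} {\bf 6}, 217--239.

\bibitem{Browne2} S.\ Browne, E.\ G.\ Coffman Jr., E.\ N.\ Gilbert and P.\ E.\ Wright
(1992). The gated infinite-server queue: uniform service times. {\em SIAM Journal on
Applied Mathematics} {\bf 52}, 1751--1762.

\bibitem{Daley} D.\ J.\ Daley (1968). Stochastically monotone Markov chains.
{\em Z.\ Wahrscheinlichkeitstheorie verw.\ Geb.} {\bf 10}, 305--317.

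\bibitem{Datko} R.\ Datko (1970). Extending a theorem of A.\ M.\ Liapunov to Hilbert
space. {\em Journal of Mathematical Analysis and Applications} {\bf 32}, 610--616.

\bibitem{HM} T.\ Huillet and S.\ Martinez (2019). Revisiting John Lamperti's maximal
branching process. arXiv:1911.07730.

\bibitem{Kress} R.\ Kress (2014). {\em Linear Integral Equations}, 3rd ed. Springer.

\bibitem{Lebedev} A.\ V.\ Lebedev (2021). Maximal branching processes in random
environment. arXiv:2104.08849.

\bibitem{Loynes} R.\ M.\ Loynes (1962). The stability of a queue with non-independent
inter-arrival and service times. {\em Proceedings of the Cambridge Philosophical Society}
{\bf 58}, 497--520.

\bibitem{PZ04} D.\ Pinotsi and M.\ A.\ Zazanis (2004). Stability conditions for gated
$M/G/\infty$ queues. {\em Probability in the Engineering and Informational Sciences}
{\bf 18}, 103--110.

\bibitem{PZ} D.\ Pinotsi and M.\ A.\ Zazanis (2026). Gated infinite server queues in light
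traffic. arXiv:2603.20078.

\end{thebibliography}
\end{document}
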